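# Minimax Real-Time Heuristic Search in Domains with Bounded Setbacks

Claude

*Autonomous unpublished manuscript*

## Abstract

Min-Max LRTA\* solves nondeterministic planning tasks by alternating local planning with acting. Koenig proved that it executes at most $h(s_{start})+L$ actions in safely explorable domains with unit action costs, where $h$ is an admissible heuristic and $L$ is its total error. In the worst case, this is quadratic in the number $n$ of states. We strengthen the theorem by taking into account the *setback* $\rho$ of the domain: the largest amount by which one action execution can increase the minimax goal distance $gd$.

Our method, Setback LRTA\*, works under the same assumptions and is given a bound $r\ge\rho$. It expands only states that it has visited and makes at most $w+1$ value updates per action. Against every behavior of nature, it retains Koenig's bound and also executes at most

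$$gd(s_{start})+2\sqrt{(r+1)KL}+(r+1)L/w$$

actions, where $K$ is the number of states on which $h$ errs. For $w\ge\sqrt{(r+1)n}$, this is $O(\sqrt r\,n^{3/2})$. In contrast, Min-Max LRTA\* can need $\Omega(n^2)$ actions when $\rho=1$, even if it replans over all visited states before every action.

A second method applies if nature always answers the same action in the same state in the same way. It has no limit on its planning between actions. In deterministic directed domains with a known bound $r=n^{o(1)}$ on the setback, it executes $n^{1+o(1)}$ actions. This is optimal up to the factor $n^{o(1)}$ among methods that expand only visited states.

## 1 Introduction

An agent that acts before it has a complete plan makes mistakes. Real-time heuristic search limits their number by learning: the agent stores estimates of the goal distances and raises an estimate whenever it turns out to be too small. Korf's LRTA\* [12] does this in deterministic domains. Min-Max LRTA\* [10, 11] does it in domains where an adversary, called nature, picks the outcomes of the actions.

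The main theorem of Koenig [10] charges every action execution to one unit of error in the initial estimates, which gives a worst case of $n^2/2-n/2$ actions. DePavia, Tani, and Vakilian [4] later obtained a bound of the same form for deterministic graphs with distance predictions. They also showed that no agent that discovers the graph by walking in it has a better guarantee in terms of the total error alone. A stronger theorem for such agents must therefore use some other property of the task.

The property that we use is the harm that a single action can do. A robot that turns the wrong way can turn back. A fast hunter that starts off in the wrong direction loses only a few rounds, even though it cannot undo the move of its prey. In both cases, one action increases the goal distance by at most a constant. This permits an inference that Min-Max LRTA\* does not make: *if the agent finds that it is far from the goal now, then it was already far from the goal a few actions ago.* A single discovery then corrects many estimates at once.

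This article makes three contributions. All of them concern safely explorable domains with unit action costs.

First, we add this inference to Min-Max LRTA\*. Given admissible estimates and a bound $r$ on the harm, the resulting method keeps Koenig's guarantee. With enough updates per action, it also replaces the total error $L$ by $O(\sqrt{rKL})$, where $K$ counts the erroneous estimates (Theorem 2). The result holds for nondeterministic actions, irreversible actions, and a fully adaptive nature. If no bound on the harm is known, restarts recover the worst-case rate in $n$ up to a logarithmic factor (Theorem 5).

Second, we give examples that delimit this result (Theorem 3). On one family, no deterministic method that expands only visited states improves the term $2\sqrt{(r+1)KL}$ by more than a factor of two. Another family shows that bounded harm does not by itself make Min-Max LRTA\* subquadratic.

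Third, we apply the inference at several scales. In deterministic directed domains with a known bound $r=n^{o(1)}$, and with unrestricted planning between actions, this reduces the number of action executions to $n^{1+o(1)}$ (Theorem 6). We do not obtain an almost linear bound against an adaptive nature.

We begin by reviewing Min-Max LRTA\*. We then present and analyze our method, discuss its features, extend it to several scales, and compare it with other approaches.

## 2 Safely Explorable Domains: Min-Max LRTA\*

We follow the notation of [10]. A domain has a finite set $S$ of $n$ states, a start state $s_{start}$, and a set $G\subsetneq S$ of goal states. State $s$ has a finite, nonempty set $A(s)$ of actions. When the agent executes $a\in A(s)$, nature selects the next state from $succ(s,a)$, and the agent observes it. Nature may base its choice on the entire history. The *minimax goal distance* is zero on $G$ and otherwise satisfies

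$$gd(s)=1+\min_{a\in A(s)}\ \max_{s'\in succ(s,a)}gd(s').$$

The domain is *safely explorable* if all of these distances are finite. We write $D=\max_s gd(s)$. In a safely explorable domain, $D<n$ and $\sum_s gd(s)\le n^2/2-n/2$ [10].

Min-Max LRTA\* maintains *u-values* $u(s)$, initialized with a heuristic $h$. Values are *admissible* if they lie between zero and $gd$. For the current u-values, let

$$B(s)=1+\min_{a\in A(s)}\ \max_{s'\in succ(s,a)}u(s').$$

An action that attains this minimum is *greedy*. Before acting, Min-Max LRTA\* selects a local search space, which is a set of non-goal states that contains the current state. It raises the u-values in this set as little as is needed to make $u(s)\ge B(s)$ hold throughout the set. It then executes a greedy action.

We measure the quality of an admissible heuristic in two ways:

$$L=\sum_{s\in S}\,[gd(s)-h(s)],\qquad K=|\{s\in S: h(s)<gd(s)\}|.$$

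Theorem 4 of [10] states that Min-Max LRTA\* with an admissible heuristic executes at most $h(s_{start})+L$ actions in a safely explorable domain. This is the result that we strengthen.

## 3 Domains with Bounded Setbacks: Setback LRTA\*

**Definition 1** *The* setback $\rho$ *of a safely explorable domain is the smallest positive integer such that*

$$gd(s')\le gd(s)+\rho\qquad\text{for all } s\notin G,\ a\in A(s),\ s'\in succ(s,a).$$

Every safely explorable domain has a setback, and $1\le\rho\le D$. Deterministic undirected domains have $\rho=1$. A small setback does not require that the agent be able to return to a state that it has left.

*Setback LRTA\** (Figure 1) has two parameters: an integer $r\ge\rho$, and a budget $w$ that is a positive integer or infinity. It stores the set $V$ of visited non-goal states and the set $E$ of transitions $(s,s')$ that have occurred. Let

$$P(s)=\max_{(s,s')\in E}u(s')-r,$$

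where the maximum of the empty set is $-\infty$. A state $s\in V$ is *deficient* if $u(s)<\max(B(s),P(s))$. To *repair* it means to set $u(s):=\max(B(s),P(s))$.

> Initially, $u=h$ and $V=E=\emptyset$.
>
> 1. $s:=s_{start}$.
> 2. If $s\in G$, stop.
> 3. Add $s$ to $V$.
> 4. Repair deficient states one at a time, in any order, until none is left or $w$ repairs have been made.
> 5. $u(s):=\max(u(s),B(s))$.
> 6. Execute a greedy action, breaking ties arbitrarily, and observe the resulting state $s'$.
> 7. Add $(s,s')$ to $E$, set $s:=s'$, and go to 2.

*Figure 1: Setback LRTA\**

We call a method *visit-based* if it obtains the actions of a state, their possible outcomes, and the heuristic values of these outcomes only by visiting that state. Setback LRTA\* is visit-based, as is Min-Max LRTA\* with look-ahead one.

The ingredients of the method have precedents. In undirected unit-cost graphs with $r=1$, the update with $P$ is the child-to-parent half of bidirectional pathmax [7]. Propagating a bounded number of updates per action is familiar from prioritized sweeping [13] and LRTA\*($k$) [8]. A bound on the cost of one wrong action is used in imitation learning [15], where it is often called recoverability. Our contribution is the effect of their combination on the number of action executions.

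## 4 Analysis of the Plan-Execution Time of Setback LRTA\*

### 4.1 Assumptions

Throughout, the domain is safely explorable, every action costs one, and $h$ is admissible. Two further assumptions cost nothing:

- The heuristic is integer-valued. Rounding it up preserves admissibility and does not increase $K$ or $L$.
- No action has its own state among its outcomes. Such an action is never minimax optimal, and the agent can discard it on sight.

We number the iterations that execute an action by $t=0,\dots,T-1$. Let $s_t$ be the current state in iteration $t$, let $s_T$ be the last state reached, and let $u_t$ denote the u-values after Line 5 of iteration $t$. By the second assumption, Line 5 does not change $B(s_t)$. Hence, whatever nature does,

$$u_t(s_{t+1})\le u_t(s_t)-1. \tag{1}$$

### 4.2 Properties of U-Values

**Definition 2** *An iteration is a* surprise *if its current state is new to $V$ and is deficient immediately after Line 3. An iteration is* settled *if no state is deficient at the end of Line 4.*

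We first show that the additional updates are sound and that Koenig's potential argument survives them.

**Theorem 1** *Under the assumptions of Section 4.1 and with $r\ge\rho$, the u-values of Setback LRTA\* remain admissible integers and never decrease. There are at most $L$ repairs and at most $K$ surprises. A goal state is reached after $T\le h(s_{start})+L$ action executions.*

**Proof:** If the u-values are admissible, then $B(s)\le gd(s)$ by the definition of $gd$, and $P(s)\le gd(s)$ because $r\ge\rho$. Thus, every update preserves admissibility. Updates keep the values integral and never lower them. Every repair raises a value by at least one, so there are at most $L$ repairs.

The current state $s$ of a surprise still has the value $h(s)$ and is deficient, so $h(s)<gd(s)$. Each state causes at most one surprise, so there are at most $K$ of them.

Finally, put $u_{-1}=h$. Summing (1) over the first $T$ iterations gives

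$$0\le u_{T-1}(s_T)\le h(s_0)+\sum_{t<T}[u_t(s_t)-u_{t-1}(s_t)]-T\le h(s_0)+L-T.$$

This holds for every finite initial part of the run. Therefore, the run ends within the stated bound. ■

### 4.3 Upper Bound on the Plan-Execution Time

The argument is easiest to see for $w=\infty$. The u-values then change only at surprises, and between surprises the agent walks downhill on a fixed value function. Walks of fewer than $\ell$ actions cost at most about $\ell K$ in total. A longer walk ends with $\ell$ distinct states whose values are low. If the agent soon afterwards finds itself at a much higher value, then the update with $P$ raises all $\ell$ of them. Regaining one unit of height for the next long walk thus consumes about $\ell$ units of the total error.

**Theorem 2** *Consider a safely explorable unit-cost domain and an admissible heuristic. For $r\ge\rho$, every budget $w$, every behavior of nature, and every integer $\ell\ge1$, the number of action executions of Setback LRTA\* satisfies*

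$$T\le gd(s_{start})+\frac L\ell+(r+1)\Big((\ell-1)K+\frac Lw\Big).$$

*Consequently,*

$$T\le\min\Big\{h(s_{start})+L,\ \ gd(s_{start})+2\sqrt{(r+1)KL}+\frac{(r+1)L}{w}\Big\}.$$

The number $\ell$ occurs only in the analysis. The method does not need to know $K$ or $L$.

**Proof:** Let $\kappa\le K$ be the number of surprises and $\Lambda\le L$ the total increase of the u-values during the run. We prove that

$$T\le gd(s_0)+\frac\Lambda\ell+(r+1)\Big((\ell-1)\kappa+\frac\Lambda w\Big). \tag{2}$$

*Settled iterations.* Suppose that iteration $p$ is settled. Line 5 then changes nothing, all earlier transitions belong to $E$, and no state is deficient. Therefore,

$$u_p(s_t)\ge u_p(s_p)-r(p-t)\qquad\text{for } 0\le t\le p. \tag{3}$$

By (1), adding $(s_p,s_{p+1})$ to $E$ does not make $s_p$ deficient. Hence, if iteration $p+1$ exists and is not a surprise, then it is also settled and $u_{p+1}=u_p$.

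*Legs.* A *leg* is a maximal interval of settled iterations in which no iteration, except possibly the first, is a surprise. The legs partition the settled iterations, and the u-values are constant on each leg. A leg is *final* if it contains iteration $T-1$. Every other leg is followed immediately by a surprise, so there are at most $\kappa$ non-final legs.

Call a leg *major* if it is final or has at least $\ell$ iterations. Let the major legs, in order, be $[p_1,q_1],\dots,[p_k,q_k]$. Let $k'$ be the number of other legs, and let $X$ be the number of iterations outside the major legs. Every unsettled iteration makes $w$ repairs, so

$$X\le(\ell-1)k'+\Lambda/w. \tag{4}$$

If $k=0$, then $T=X$ and $k'\le\kappa$, which gives (2). Assume now that $k\ge1$. The first $k-1$ major legs are non-final, so

$$k'+(k-1)\le\kappa. \tag{5}$$

*The predicted arrival time.* Define $Y_i=p_i+u_{p_i}(s_{p_i})$. By (1), the function $u_{p_i}$ decreases strictly along $s_{p_i},\dots,s_{q_i+1}$, and

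$$u_{p_i}(s_t)\le Y_i-t\qquad\text{for } p_i\le t\le q_i+1. \tag{6}$$

Inequality (3) with $t=0$, together with admissibility, gives

$$Y_1\le gd(s_0)+(r+1)p_1. \tag{7}$$

Since u-values are nonnegative, (6) gives $q_k+1\le Y_k$, and thus

$$T\le Y_k+(T-q_k-1). \tag{8}$$

*Consecutive major legs.* Fix $i<k$. Let $\sigma_i=p_{i+1}-q_i-1$ be the number of iterations between the $i$th major leg and the next one, and let

$$\Lambda_i=\sum_{s\in S}[u_{p_{i+1}}(s)-u_{p_i}(s)].$$

The $i$th major leg has at least $\ell$ iterations. The $\ell$ states $s_t$ with $q_i+2-\ell\le t\le q_i+1$ are therefore distinct and satisfy (6). They also satisfy (3) for $p=p_{i+1}$. Subtracting the two inequalities yields

$$
\begin{aligned}
u_{p_{i+1}}(s_t)-u_{p_i}(s_t)&\ge Y_{i+1}-Y_i-(r+1)(p_{i+1}-t)\\
&\ge Y_{i+1}-Y_i-(r+1)(\sigma_i+\ell-1).
\end{aligned}
$$

We sum over these $\ell$ states. No other u-value decreases, so

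$$Y_{i+1}-Y_i\le\Lambda_i/\ell+(r+1)(\sigma_i+\ell-1). \tag{9}$$

*Summation.* We have $\sum_i\Lambda_i\le\Lambda$ and $X=p_1+\sum_i\sigma_i+(T-q_k-1)$. Adding (7), (8), and all instances of (9) gives

$$T\le gd(s_0)+\Lambda/\ell+(r+1)\big(X+(k-1)(\ell-1)\big).$$

Together with (4) and (5), this proves (2) and the first claim.

For the second claim, take $\ell=\big\lceil\sqrt{L/((r+1)K)}\,\big\rceil$ if $K>0$. Both $L/\ell$ and $(r+1)(\ell-1)K$ are then at most $\sqrt{(r+1)KL}$. If $K=0$, then $L=0$ and any $\ell$ works. The other term of the minimum comes from Theorem 1. ■

The term $2\sqrt{(r+1)KL}$ is smaller than $L$ as soon as the average error $L/K$ of the erroneous states exceeds $4(r+1)$. Every admissible heuristic, including the zero heuristic, has $K\le n$ and $L\le\min(nD,n^2/2)$. Theorem 2 therefore implies

$$
\begin{aligned}
T&\le D+3n\sqrt{(r+1)D}&&\text{if } w\ge\sqrt{(r+1)D},\\
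T&\le n+2\sqrt{r+1}\;n^{3/2}&&\text{if } w\ge\sqrt{(r+1)n}.
\end{aligned}
$$

The corresponding consequences of Koenig's theorem are $nD$ and $n^2/2-n/2$.

### 4.4 Worst-Case Domains

The next theorem considers whether another method could do much better, whether our analysis is loose, and whether the new update is needed. Its first part uses the familiar device of hiding the goal behind one of many identical choices; compare the lower bounds in [2, 4].

**Theorem 3** *The following hold in deterministic, safely explorable domains with admissible heuristics.*

*(a) For all $r,k\ge1$ and every deterministic visit-based method, there is a task with $\rho=r$, $n=k+r+2$, $K=k$, and $L=(r+1)k$ on which the method executes at least $gd(s_{start})+\sqrt{(r+1)KL}$ actions.*

*(b) There are tasks with $\rho=1$, $K=\Theta(k)$, and $L=\Theta(k^3)$, for all $k\ge2$, on which Setback LRTA\* executes $gd(s_{start})+\Omega(\sqrt{KL})$ actions for all $r\ge1$ and all $w$.*

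*(c) For infinitely many $n$, there is a domain with $\rho=1$ in which zero-initialized Min-Max LRTA\*, with all visited non-goal states as its local search space, executes at least $n^2/12$ actions under some tie-breaking rule.*

**Proof:** (a) The start state has actions to $k+1$ states $z_0,\dots,z_k$, each of which has one action. One of these states leads to the goal. The others lead into a common one-way path and reach the start state after $r$ actions in total. Thus, $gd(s_{start})=2$, the $k$ misleading states have goal distance $r+2$, and $\rho=r$.

Let $h(z_i)=1$ for all $i$, and let $h$ be exact elsewhere. The method learns where $z_i$ leads only by visiting it, so we can put the goal behind the state that it would try last. It then executes at least $2+(r+1)k$ actions, and $(r+1)k=\sqrt{(r+1)KL}$.

(b) All edges of this domain are two-way, so $\rho=1$. Let $c=k+1$. Take a path $x_0,\dots,x_k$ with start state $x_0$ and $h(x_j)=0$. For $1\le i\le k$, attach a leaf $z_i$ with $h(z_i)=ic$, to $x_0$ if $i$ is odd and to $x_k$ if $i$ is even. Attach to $x_0$ a further path of $c^2+1$ edges that ends in the goal. Its new states have exact heuristic values. We call the first of them $z_{k+1}$, so that $h(z_{k+1})=(k+1)c$. The heuristic is admissible, $K=2k+1$, and $L=\Theta(k^3)$.

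Fix $i\le k$ and consider the time before the agent enters any of $z_i,\dots,z_{k+1}$. Let $d$ denote graph distance. We claim that

$$u(s)\le ic+d(s,z_i)\qquad\text{for all } s\in\{x_0,\dots,x_k,z_1,\dots,z_i\}.$$

This holds initially. Updates with $B$ preserve it because every visited state has a neighbor in this set that is closer to $z_i$. Updates with $P$ preserve it because all recorded transitions join neighbors in this set and $r\ge1$.

It follows that $u(x_j)\le(i+1)c$ for all $j$. By (1), the agent cannot enter any of $z_{i+1},\dots,z_{k+1}$ before $z_i$. It therefore visits the leaves in order and crosses the path $k-1$ times before it moves from $x_0$ to $z_{k+1}$. Hence, $T\ge gd(x_0)+k(k-1)$.

(c) Let $k\ge2$. Take a two-way cycle of length $2k+2$ through the start state $y$, and give the state opposite $y$ an action to the goal. Add a two-way path $y,x_1,\dots,x_k$. Give $x_k$ actions to $3k$ further states $z_i$, whose only action leads to $y$. Then $n=6k+3$, $gd(y)=k+2$, and $gd(z_i)=k+3\le gd(x_k)$. Thus, $\rho=1$.

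After each update, the u-value of a state is its distance to the nearest unvisited state, the goal included. Indeed, these distances never decrease over time, and they form the least nonnegative function with $u\ge B$ on the visited states.

Break ties so that the agent first walks around the cycle and passes up the goal. From the last state of the cycle, $x_1$ is closer than the goal. The agent therefore walks to $x_k$, enters some $z_i$, and returns to $y$. From $y$, every unvisited $z_i$ is at distance $k+1$ and the goal is at distance $k+2$. The agent thus makes $3k$ round trips of $k+2$ actions each, and $3k(k+2)\ge n^2/12$. ■

Part (a) implies a lower bound of $\Omega(\rho n)$ for $\rho\le n/2$. Part (c) complements the undirected gridworld of [10], in which Min-Max LRTA\* with the smallest local search space executes $3n^2/16-3/4$ actions. For $\rho=1$, Min-Max LRTA\* is thus quadratic both with the smallest and with the largest visit-based local search space.

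## 5 Features of Setback LRTA\*

### 5.1 Control of the Planning Time

Line 4 can be implemented with a list of the deficient states. When a u-value rises, only visited states that have the affected state as a possible outcome need to be inspected again. If the numbers of actions, outcomes, and predecessors per state are bounded by a constant, then an iteration takes $O(w)$ time.

Budgets that do not grow with the domain already help. For $w=(r+1)\ell$, Theorem 2 gives

$$T\le gd(s_{start})+2L/\ell+wK.$$

The total number of repairs is at most $L$ for every budget. We thus reduce the bound on the number of actions, while the bound on the total number of value increases stays the same as for Min-Max LRTA\*.

### 5.2 Improvement of the Plan-Execution Time

Theorem 6 of [10] shows that, in a series of tasks, only boundedly many take longer than the minimax goal distance of their start state. Its proof gives the bound $L$. Our analysis bounds both the number of these tasks and their total excess.

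**Theorem 4** *Under the assumptions of Theorem 2, let Setback LRTA\* keep $u$, $V$, and $E$ across any series of tasks in the same domain with the same goal states. Suppose that task $i$ starts in state $s^{(i)}$ and takes $T^{(i)}$ actions. Then*

$$\sum_i\max\big(0,\,T^{(i)}-gd(s^{(i)})\big)\le2\sqrt{(r+1)KL}+(r+1)L/w,$$

*and at most $K+L/w$ terms of the sum are positive.*

**Proof:** The proof of (2) does not require $V$ and $E$ to be empty at the start. It therefore applies to each task, with that task's values of $\kappa$ and $\Lambda$. These values sum to at most $K$ and $L$ over all tasks. Summing (2) with the value of $\ell$ chosen in Theorem 2 gives the inequality.

A task without surprises and unsettled iterations consists of at most one leg. By (1) and admissibility, it takes at most $gd(s^{(i)})$ actions. There are at most $K$ surprises and $L/w$ unsettled iterations overall. ■

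### 5.3 Unknown Setbacks

If $r<\rho$, then the u-values can become inadmissible. The usual doubling technique removes the need to know $\rho$, at the price of a logarithmic factor and a growing budget.

**Theorem 5** *There is a visit-based method that is given only an admissible heuristic and, in every safely explorable unit-cost domain and against every behavior of nature, executes $O(Z\log(2Z))$ actions, where $Z=D+\sqrt{\rho KL}$.*

**Proof:** In round $i=1,2,\dots$, make one attempt for each $r\in\{1,2,4,\dots,2^i\}$. An attempt resets $u$, $V$, and $E$ and runs Setback LRTA\* with $w=4^i$ from the current state for at most $2^i$ actions.

Consider the first round with $2^i\ge4Z$. Since $\rho\le D\le Z$, it contains an attempt with $\rho\le r<2\rho$. We have $\rho L\le Z^2$ and $Z\ge1$. By Theorem 2, this attempt needs at most

$$D+2\sqrt{2\rho KL}+2\rho L/4^i\le3Z+2Z^2/4^i\le4Z$$

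actions, wherever it starts. It therefore reaches a goal state. The total number of actions is at most $\sum_{j\le i}(j+1)2^j=O(Z\log(2Z))$. ■

## 6 Extension of Setback LRTA\* to a Stationary Nature

Nature is *stationary* if there is a function $g(s,a)\in succ(s,a)$, unknown to the agent, such that executing $a$ in $s$ always results in $g(s,a)$. In deterministic domains, nature is stationary by definition. Let $N$ be $n$ plus the number of pairs $(s,a)$ with $s\notin G$ and $|succ(s,a)|>1$. Thus, $N=n$ in deterministic domains.

Against a stationary nature, the agent can replay a transition that caused an update with $P$. It can thereby produce long downhill walks that are free of surprises. *Multilevel Setback LRTA\** does this with $m$ value functions $u_1,\dots,u_m$ of increasing range, and it uses no heuristic. When $u_{j-1}$ has reached the top of its range, it certifies that a long walk through known states is available. The agent uses this walk to descend on $u_j$.

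The parameters are integers $r\ge\rho$, $m\ge2$, and $b\ge2$ with $b^m\ge D$. For $1\le j\le m$, let

$$c_j=b^j+1,\qquad r_j=(m-j+1)(r+1)-1.$$

Note that $r_1>\dots>r_m=r$. A pair $(s,a)$ with $s\in V$ is *known* if $a$ has a single outcome or has been executed in $s$. Let $v_j(s,a)=u_j(g(s,a))$ for known pairs and $v_j(s,a)=0$ for all other pairs. Define

$$F_j(s)=\min\Big\{c_j,\ \max\Big(1+\min_a v_j(s,a),\ \ \max_a v_j(s,a)-r_j\Big)\Big\}.$$

Raising labels until they satisfy such equations resembles value iteration for energy games [3]. Capping them follows the practice of truncating the distance labels of Even and Shiloach [6].

> Initially, $V=\emptyset$ and all $u_j$ are zero. The current state is always denoted by $s$.
>
> 1. If $s\in G$, stop.
> 2. Add $s$ to $V$. While $u_j(x)<F_j(x)$ for some $x\in V$ and some $j$, set $u_j(x):=F_j(x)$.
> 3. Let $j$ be the smallest index with $u_j(s)<c_j$.
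> 4. If $j=1$, execute an action that minimizes $v_1(s,a)$.
> 5. If $j>1$, do the following $b^{j-1}$ times.
>    - If $u_{j-1}(s)\le1+\min_a v_{j-1}(s,a)$, execute an action that minimizes $v_j(s,a)$. This is a *free* action.
>    - Otherwise, execute an action that maximizes $v_{j-1}(s,a)$. This is a *forced* action.
> 6. Go to 1.

*Figure 2: Multilevel Setback LRTA\**

**Theorem 6** *Consider a safely explorable unit-cost domain with a stationary nature. For integers $r\ge\rho$ and $m,b\ge2$ with $b^m\ge D$, Multilevel Setback LRTA\* reaches a goal state after at most*

$$5m(b+1)\big(2m^2(r+1)\big)^{m-1}N$$

*action executions. If the agent is given $n$ and a bound $r=n^{o(1)}$ on the setback, it can choose $m$ and $b$ so that this is $N\,n^{o(1)}$, and hence $n^{1+o(1)}$ in deterministic domains.*

**Proof:** The proof is given in Appendix A. ■

For constant $r$, the resulting bound is $N\cdot2^{O(\sqrt{\log n\log\log n})}$. The method is visit-based, so by Theorem 3(a) its exponent in deterministic domains is optimal. Line 2 runs in time polynomial in the size of the domain and in $m$ and $b^m$, but it has no budget per action.

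## 7 Application Examples and Alternative Approaches

### 7.1 Robot Navigation and Moving-Target Search

The following examples show that small setbacks occur in natural domains that are neither deterministic nor reversible. We do not claim that our domain-independent methods outperform specialized ones on them.

In the maze tasks of [10], a state is the set of poses that the robot considers possible. One action undoes the effect of a turn on the pose. Five actions undo a forward move: two turns, a forward move, and two more turns. The resulting set of poses is a subset of the original one, so its minimax goal distance is no larger. Hence, $\rho\le5$ for mazes of every size.

Moreover, an action with several possible observations strictly shrinks the set of poses, and no action enlarges it. Such an action is thus never executed twice in the same state during a task. Every run is therefore consistent with a stationary nature, and both Theorem 2 and Theorem 6 apply.

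Next, consider moving-target search with a faster hunter [9] on a connected undirected graph. In each round, the hunter moves along at most two edges and then the prey moves along at most one. Direct pursuit catches a prey at distance $d$ within $d$ rounds.

After an arbitrary move from state $s$, the hunter is within four edges of an imaginary hunter that plays optimally from $s$, and it can stay that close. The imaginary hunter succeeds within $gd(s)-1$ further rounds. The real hunter is then within five edges of the prey, so $\rho\le4$. The prey may behave adaptively, which Theorem 2 permits.

### 7.2 Alternative Approaches

In deterministic undirected graphs, depth-first search needs fewer than $2n$ moves, and always moving to a nearest unvisited state needs $O(n\log n)$ moves [14, 16]. Theorem 2 does not improve on these bounds for uninformed agents in such graphs. Both bounds rely on reversibility, however, and Theorem 3(c) shows that the second one fails in directed graphs with $\rho=1$. Exploration of directed graphs has also been analyzed in terms of their distance from being Eulerian [1], a parameter that can be large when the setback is small.

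For informed agents, Banerjee, Cohen-Addad, Gupta, and Li [2] obtain $O(gd(s_{start})+\Delta K)$ moves on undirected trees of maximum degree $\Delta$, even with inadmissible predictions. For general directed graphs and admissible predictions, DePavia, Tani, and Vakilian [4] obtain $gd(s_{start})+L$. Their method replans over all visited states, and with zero predictions it behaves like the method in Theorem 3(c). For unit costs and a known bound on the setback, Theorem 2 strengthens their guarantee and extends it to nondeterministic domains.

Efroni, Ghavamzadeh, and Mannor [5] reduce the regret of real-time dynamic programming in finite-horizon Markov decision processes by looking several steps ahead. This requires expanding unvisited states, whose number can be exponential in the look-ahead. Our methods expand none.

## 8 Conclusions

We refined the main theorem on Min-Max LRTA\* by accounting for the harm that one action can do. In safely explorable unit-cost domains with admissible heuristics and a known bound $r$ on the setback, one additional update rule preserves the original guarantee. With a sufficient budget, it also replaces the error term $L$ by $O(\sqrt{rKL})$ against every behavior of nature. For constant $r$, the worst case drops from $\Theta(n^2)$ to $O(n^{3/2})$. In deterministic domains with unrestricted planning, it drops to $n^{1+o(1)}$.

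Two questions remain open. Against an adaptive nature, our bounds for deterministic visit-based methods leave a gap between $\Omega(\rho n)$ and $O(\sqrt\rho\,n^{3/2})$. For a stationary nature, we do not know whether the multilevel method can use a heuristic so that its bound depends on $K$ in place of $n$.

## A Appendix: Proof of Theorem 6

One execution of Line 4 or Line 5 of Figure 2 is a *move*, and the index chosen on Line 3 is its *level*. We bound the number of actions in any finite initial sequence of moves, which also proves termination. Let $T_j$ be the number of actions in moves of level $j$, and let $\Sigma_j=T_1+\dots+T_j$.

### A.1 Properties of the Value Functions

The quantities $u_j$, $v_j$, and $F_j$ never decrease over time, and $u_j$ is zero outside $V$. Hence, $0\le u_j\le F_j\le c_j$ always holds on $V$. Line 2 therefore terminates, with $u_j=F_j$ on $V$.

We also have $u_m\le gd$ at all times, by induction over the updates. A minimax optimal action $a$ satisfies $v_m(s,a)\le gd(s)-1$, and every action satisfies $v_m(s,a)\le gd(s)+r$. Thus, $F_m(s)\le gd(s)$. Since $D<c_m$, the index on Line 3 exists.

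After Line 2, the equation $u_j=F_j$ and the bound $v_j\le c_j$ give

$$u_j(s)\ge u_j(g(s,a))-r_j\qquad\text{for all known pairs }(s,a), \tag{10}$$

$$u_j(s)\ge1+\min_a v_j(s,a)\qquad\text{for all } s\in V \text{ with } u_j(s)<c_j. \tag{11}$$

### A.2 Moves of Level One

We follow the value of $u_1$ at the current state. It starts at zero and is never negative. It changes as follows.

- All executions of Line 2 together raise it by at most $nc_1$.
- A move of level one that uses a known pair lowers it by at least one, by (11).
- A move of level one that uses an unknown pair raises it by at most $c_1-1$, because it was at least one. There are at most $N-n$ such moves.
- A move of a higher level starts at the value $c_1$ and cannot raise it.

Hence, $0\le nc_1+(N-n)c_1-T_1$, that is,

$$\Sigma_1=T_1\le(b+1)N. \tag{12}$$

### A.3 A Single Move of a Higher Level

**Lemma 1** *Let $j\ge2$ and $H=b^{j-1}$, and let $x_0,\dots,x_H$ be the states of a move of level $j$. These states are distinct and belong to $V$, the move uses only known pairs, and*

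$$u_j(x_i)\le u_j(x_0)-i/m\qquad\text{for }0\le i\le H.$$

**Proof:** Let $f_i$ be the number of forced actions among the first $i$ actions. We show by induction on $i$ that these actions use known pairs and that

$$u_{j-1}(x_i)\ge c_{j-1}-i+(r_{j-1}+1)f_i,\qquad u_j(x_i)\le u_j(x_0)-i+(r_j+1)f_i. \tag{13}$$

This holds for $i=0$ by Line 3. Suppose that it holds for $i$. Since $u_{j-1}\le c_{j-1}$, the first inequality gives $f_i\le i/(r_{j-1}+1)$. The second then gives

$$u_j(x_i)\le u_j(x_0)-i\Big(1-\frac{m-j+1}{m-j+2}\Big)\le u_j(x_0)-\frac im<c_j.$$

Also, $u_{j-1}(x_i)\ge H+1-i\ge1$, so $x_i\in V$. If $i<H$, then $u_{j-1}(x_i)\ge2$, and there are two cases.

- The next action is free. Then $v_{j-1}(x_i,a)\ge u_{j-1}(x_i)-1\ge1$ for every action $a$. Thus, all pairs $(x_i,a)$ are known, and $u_{j-1}$ falls by at most one. By (11), $u_j$ falls by at least one.
- The next action is forced. Then $u_{j-1}(x_i)=F_{j-1}(x_i)$ implies $\max_a v_{j-1}(x_i,a)\ge u_{j-1}(x_i)+r_{j-1}>0$. Thus, the chosen pair is known, and $u_{j-1}$ rises by at least $r_{j-1}$. By (10), $u_j$ rises by at most $r_j$.

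In both cases, (13) holds for $i+1$.

Finally, suppose that the move contains a cycle with $e$ free and $f$ forced actions. Both value functions return to their initial values around the cycle. The two cases above then give $r_{j-1}f\le e\le r_jf$. Since $r_{j-1}>r_j$, we get $e=f=0$. The states are therefore distinct. ■

### A.4 Counting the Moves of a Higher Level

Fix $j\ge2$ and let $H=b^{j-1}$. Suppose that there are $z\ge1$ moves of level $j$, and let $y_k$ be the value of $u_j$ at the current state when the $k$th of them starts. Put

$$\ell=\Big\lceil\frac{H}{2m(r_j+1)}\Big\rceil.$$

By Lemma 1, $\ell\le H\le n$.

Let $k<z$, and let $x_0,\dots,x_H$ be the states of the $k$th move of level $j$. Consider the start of the next move whose level is at least $j$, and let $\sigma_k$ be the number of actions between the two moves. All of these actions belong to levels below $j$. At this moment, the value of $u_j$ at the current state is either $y_{k+1}$ or $c_j$, and thus at least $y_{k+1}$.

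Let $0\le i<\ell$. During the $k$th move, Lemma 1 gives

$$u_j(x_{H-i})\le y_k-H/m+i.$$

At the later moment, all executed pairs are known. Applying (10) along the trajectory gives

$$u_j(x_{H-i})\ge y_{k+1}-r_j(\sigma_k+i).$$

Since $(r_j+1)i\le H/(2m)$, the value of each of these $\ell$ distinct states has risen by at least

$$y_{k+1}-y_k+\frac{H}{2m}-r_j\sigma_k.$$

The periods considered for different $k$ are disjoint. The total increase of $u_j$ is at most $nc_j$, and $\sum_k\sigma_k\le\Sigma_{j-1}$. Summing over $k<z$ therefore yields

$$y_z-y_1+(z-1)\frac H{2m}-r_j\Sigma_{j-1}\le\frac{nc_j}{\ell}.$$

Lemma 1 implies $y_z\ge H/m$, and we have $y_1\le c_j\le nc_j/\ell$. Using also $c_j/H\le b+1$, we obtain

$$T_j=zH\le\frac{4mnc_j}{\ell}+2mr_j\Sigma_{j-1}\le8m^2(r_j+1)(b+1)n+2mr_j\Sigma_{j-1}.$$

The final bound also holds if $z=0$.

Let $\alpha=2m^2(r+1)\ge16$. Since $r_j+1\le m(r+1)$, it follows that

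$$\Sigma_j\le\alpha\big(\Sigma_{j-1}+4m(b+1)N\big).$$

Together with (12) and $m\ge2$, this gives

$$
\begin{aligned}
\Sigma_m&\le(b+1)N\Big(\alpha^{m-1}+4m\sum_{i=1}^{m-1}\alpha^i\Big)\\
&\le(b+1)N\alpha^{m-1}\Big(1+\frac{64m}{15}\Big)\\
&\le5m(b+1)\alpha^{m-1}N,
\end{aligned}
$$

which is the first claim.

For the second claim, let $\lambda=\log_2((r+1)\log_2n)$ and choose

$$m=\max\Big(2,\Big\lceil\sqrt{(\log_2n)/\lambda}\,\Big\rceil\Big),\qquad b=\lceil n^{1/m}\rceil.$$

Then $b^m\ge n>D$. For $r\le n$, we have $\log\alpha=O(\lambda)$ and $\lambda=O(\log n)$, so the bound is $N\cdot2^{O(\sqrt{\lambda\log n})}$. If $r=n^{o(1)}$, then $\lambda=o(\log n)$, and the bound is $N\,n^{o(1)}$. ■
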